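# Asymptotic Convergence of Simulated Annealing and Elitist Search to the Uniform Distribution on a Finite Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite search space, the multiobjective simulated annealing algorithm of Villalobos-Arias, Coello Coello and Hernández-Lerma converges to the minimizers of the sum of the objectives. This paper gives an acceptance rule under which a single annealing chain, with no archive, converges to the uniform distribution on the *whole* Pareto optimal set. The generation matrix must be symmetric and positive, as uniform mutation is. We determine exactly which monotone cooling schedules work. For $d\ge2$ integer objectives with $0\le f_s\le M_s$ and $h=2\sum_sM_s-4>0$, the error after $k$ steps is $O(k^{-1/h})$. On three or more points, no rule depending only on time and the two objective vectors has a better worst-case exponent. If some pair of points are not neighbors, no such rule recovers the whole Pareto set of every problem. Finally, we give a bounded external elite set that converges geometrically to a uniformly random subset of the Pareto set, under a recurrence condition weaker than uniform mutation.

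## 1 Introduction

A problem with conflicting objectives usually has many optimal trade-offs, which form its Pareto optimal set. A metaheuristic for such a problem should approach this set, and it should also leave no part of it out.

Villalobos-Arias, Coello Coello and Hernández-Lerma [17, 18] settled the first requirement for simulated annealing (SA) with the product acceptance rule of Serafini [14]. By Theorem 1 of [17], if first the number of steps tends to infinity and then the temperature tends to zero, the state becomes uniform on the minimizers of the sum of the objectives. All other Pareto optimal points have limiting probability zero. Theorems 3 and 4 of [17] show that the elite set of an evolutionary algorithm (EA) or an artificial immune system with uniform mutation ends up inside the Pareto set. They do not say which points it holds. Removing uniform mutation and bounding the rate of convergence are left there as future work.

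Later approaches to the second requirement use more information. Smith et al. [15] anneal an energy that measures how much of the Pareto front dominates a point, and estimate it from an archive. Hale, Zhu and Zhou [6] use a related domination measure and prove convergence for an idealized algorithm. Bounded archives with convergence and approximation guarantees are studied in [9, 12] and surveyed in [10]. Those guarantees concern the quality of the archive rather than its distribution. We know of no earlier acceptance rule that attains the uniform distribution on the Pareto set from the current and candidate objective vectors alone.

In this paper we give such a rule for symmetric positive generation matrices, with an exact cooling condition and a rate (Theorem 1). We show that positivity off the diagonal is necessary, and that the rate has the optimal worst-case exponent for integer objectives in a given box (Theorem 2). We also obtain a uniform limit for an elite set that does not influence the search, assuming only that the search keeps revisiting each Pareto optimal point (Theorem 3).

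Several ingredients are classical. The cooling condition has the form found by Hajek [5], and optimal exponents for scalar and generalized annealing are studied in [2, 16]. The passage from stationary distributions to the inhomogeneous chain follows [1, 11]. Laws of large numbers for annealing appear in [4]. Our elitism operation combines repeated passes over a stream, as in skyline algorithms [3], with the Fisher–Yates shuffle [8].

Section 2 fixes the problem and Section 3 describes the algorithms. Section 4 collects facts on Markov chains. The theorems are stated and proved in Section 5, and Section 6 concludes.

## 2 The Multiobjective Optimization Problem

Let $X$ be a finite set with $N\ge3$ elements, let $d\ge2$, and let $F=(f_1,\dots,f_d):X\to V\subset\mathbb R^d$ be the function to be minimized. For vectors, $u\preceq v$ means that $u_s\le v_s$ for all $s$, and $u\prec v$ means that in addition $u\ne v$. Two vectors are *incomparable* if neither $u\preceq v$ nor $v\preceq u$. For points of $X$ we write $x\preceq y$ and $x\prec y$ when their images under $F$ are so related.

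**Definition 1:** The *Pareto optimal set* $\mathcal P^*$ consists of the points $x$ for which no $y$ satisfies $y\prec x$. Its image under $F$ is the *Pareto front*. We put $D=X\setminus\mathcal P^*$ and $N^*=|\mathcal P^*|$, and we write $\pi^*$ for the uniform distribution on $\mathcal P^*$.

Since $X$ is finite, every $y\in D$ satisfies $z\prec y$ for some $z\in\mathcal P^*$.

Weighted sums cannot in general identify $\mathcal P^*$. For instance, the three vectors $(0,3)$, $(2,2)$, $(3,0)$ are mutually incomparable, but the second minimizes no convex combination of the objectives.

For results on rates we use the *integer box*

$$V=\prod_{s=1}^d\{0,1,\dots,M_s\},\qquad M_s\ge1,\qquad h:=2\sum_{s=1}^dM_s-4>0. \tag{1}$$

## 3 Algorithms

### 3.1 The Simulated Annealing Algorithm

**The generation probability.** From state $x$, a candidate $y$ is drawn with probability $G_{xy}$. The matrix $G$ is always assumed stochastic, symmetric and irreducible. We call it *global* if $g:=\min_{x,y}G_{xy}>0$. Uniform mutation on $\{0,1\}^l$, which flips each bit independently with probability $p_m\in(0,1/2)$, is global.

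Every $G$, and in particular the neighborhood matrix of [17], yields the global matrix

$$\tilde G=\sum_{j\ge0}2^{-j-1}G^j. \tag{2}$$

Sampling from $\tilde G$ takes one neighborhood move on average, and the intermediate points are not evaluated.

**The acceptance probability.** An *acceptance rule* is any sequence of functions $a_k:V\times V\to[0,1]$, $k\ge0$. It may be chosen with knowledge of $X$, $G$ and $V$, but not of $F$.

The rule we propose uses a function $\psi:V\to[0,\infty)$ such that $\psi(u)<\psi(v)$ whenever $u\prec v$. For a current vector $u$, a candidate vector $v$ and a temperature $c>0$, set

$$A(u,v;c)=\begin{cases}1&\text{if }v\preceq u,\\ 0&\text{if }u\prec v,\\ \exp\left(-\dfrac{\psi(u)+\psi(v)}{c}\right)&\text{if $u$ and $v$ are incomparable.}\end{cases} \tag{3}$$

We take $a_k=A(\cdot,\cdot;c_k)$, where the temperatures $c_k>0$ are nonincreasing and tend to $0$.

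The first two cases are familiar from [7]. The new feature is that the third contains a sum in place of the usual difference. The sum is symmetric, so moves between Pareto optimal points favor neither of them. It is also increasing, so reaching a Pareto optimal point through a point that it dominates is much less likely than reaching it directly.

**The transition probability.** The chain $\{X_k\}$ has transition matrices

$$P_k(x,y)=G_{xy}\,a_k(F(x),F(y))\qquad(x\ne y),$$

with the remaining mass on the diagonal.

### 3.2 Using Elitism

Let $Y_1,Y_2,\dots$ be the points evaluated by an arbitrary search algorithm, in order. We call them *offers*. They feed an elite set $E$ of at most $r\ge1$ points, which has no influence on the search. Fix a total order on $X$, such as the lexicographic order of bit strings.

A *scan* with block length $\ell$ keeps a cursor, initially below all points, and repeats two steps.

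1. Read the next $\ell$ offers and move the cursor to the least of them that lies above it. If there is none, stop.
2. Read $\ell$ further offers. If none of them dominates the cursor, *report* the cursor.

The elitism operation runs in rounds $t=1,2,\dots$, and round $t$ consists of passes $i=1,2,\dots$. Pass $i$ draws $j$ uniformly from $\{1,\dots,i\}$, independently of everything else. It then runs a new scan with $\ell=2^t$ until $i$ points $x_1,\dots,x_i$ have been reported. If the scan stops earlier, the round ends. Otherwise:

- if $|E|<r$, then $x_i$ is added to $E$;
- if $|E|=r$, then $E$ is replaced by its image under the transposition of $x_i$ and $x_j$.

In addition, every offer deletes the members of $E$ that it dominates.

Besides $E$ and some counters, only three points are stored: the cursor, the running minimum of step 1, and $x_j$. We write $E_k$ for the elite set after $k$ offers.

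## 4 Markov Chain Theory

Let $\mu_k$ be the law of $X_k$, let $\|\cdot\|$ be the $\ell^1$ norm, and put $\mathrm{err}_k=\|\mu_k-\pi^*\|$.

**Definition 2:** The algorithm *covers* $\mathcal P^*$ if $\mu_k(\mathcal P^*)\to1$ and $\liminf_k\mu_k(x)>0$ for every $x\in\mathcal P^*$. It *equidistributes* if $\mathrm{err}_k\to0$.

These properties, and all bounds on $\mathrm{err}_k$, are required for every starting time and starting state. Implied constants may depend on the problem and the start.

**Lemma 1:** If a stochastic matrix $P$ has a column whose entries are all at least $\delta\ge0$, then $\|(\mu-\nu)P\|\le(1-\delta)\|\mu-\nu\|$ for all probability vectors $\mu,\nu$.

*Proof.* This is the Markov–Doeblin inequality; see [13]. ■

We also use *flow balance*: if $q$ is stationary for $P$ and $B\subset X$, then

$$\sum_{x\in B,\ y\notin B}q_xP_{xy}=\sum_{x\in B,\ y\notin B}q_yP_{yx}. \tag{4}$$

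The next lemma is a form of the argument in [1].

**Lemma 2:** Let $P(\varepsilon)$, $0<\varepsilon<1$, be stochastic matrices whose entries are finite linear combinations of real powers of $\varepsilon$. Suppose that each has a unique stationary distribution $q(\varepsilon)$, and that $q(\varepsilon)\to\pi$ as $\varepsilon\to0$. Let $\varepsilon_k\downarrow0$ and $P_k=P(\varepsilon_k)$. Then for all large $s$ and all $k>s$,

$$\|q(\varepsilon_s)P_s\cdots P_{k-1}-\pi\|\le\|q(\varepsilon_s)-\pi\|.$$

*Proof.* By Cramer's rule, each coordinate of $q(\varepsilon)$ is a quotient of two such combinations. The numerator of its derivative is again such a combination, so it either vanishes identically or has constant sign near $0$. Hence every coordinate is monotone near $0$.

Write $q^{(j)}=q(\varepsilon_j)$. Stationarity gives

$$q^{(s)}P_s\cdots P_{k-1}-\pi=\sum_{j=s}^{k-1}(q^{(j)}-q^{(j+1)})P_{j+1}\cdots P_{k-1}+(q^{(k)}-\pi).$$

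The norm of the right side is at most $\sum_{j=s}^{k-1}\|q^{(j)}-q^{(j+1)}\|+\|q^{(k)}-\pi\|$. For large $s$, monotonicity makes this equal to $\|q^{(s)}-\pi\|$. ■

## 5 Main Results

### 5.1 Convergence of Simulated Annealing

Put $\varphi=\psi\circ F$ and

$$H=\min_{x\in\mathcal P^*}\varphi(x)+\max_{x\in\mathcal P^*}\varphi(x).$$

Let $\gamma>0$ be any number such that $\varphi(y)-\varphi(x)\ge\gamma$ whenever $x\prec y$. Such a number exists because $X$ is finite.

**Theorem 1:** Let $G$ be global and let the acceptance rule be (3). Suppose that the Pareto front has at least two vectors. Then:

**(a)** At each temperature $c>0$ the chain has a unique stationary distribution $q(c)$, and
$$\|q(c)-\pi^*\|\le3N^3g^{-2}e^{-\gamma/c}.$$

**(b)** For a nonincreasing schedule $c_k\to0$, the algorithm equidistributes if and only if
$$\sum_ke^{-H/c_k}=\infty.$$

**(c)** If $c_k=L/\ln(2+k/\kappa)$ with $L\ge H$, $L>0$ and $\kappa>2\gamma/(g^2L)$, then $\mathrm{err}_k=O(k^{-\gamma/L})$.

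**(d)** If in (c) we have $L>H$, then almost surely the fraction of time spent at each $x\in X$ tends to $\pi^*(x)$.

If the front is a single vector, then $\mathrm{err}_k\to0$ geometrically for every schedule.

We first fix notation. At temperature $c$, let $P=P(c)$ be the transition matrix, $\varepsilon=e^{-1/c}$ and $\theta_x=\varepsilon^{\varphi(x)}$. Let $o$ minimize $\varphi$ over $X$. Then $o\in\mathcal P^*$ and $\theta_x\le\theta_o\le1$ for all $x$. The following facts are immediate from the definitions.

- **(F1)** $P_{xy}\le G_{xy}\theta_x\theta_y$ unless $y\preceq x$.
- **(F2)** For $x,z\in\mathcal P^*$ we have $P_{xz}=P_{zx}\ge g\theta_x\theta_z$.
- **(F3)** For every $x$ there is $z\in\mathcal P^*$ with $P_{xz}\ge g$.
- **(F4)** If $x\prec y$, then $\theta_y\le\varepsilon^\gamma\theta_x$. Hence $\theta_y\le\varepsilon^\gamma\theta_o$ for all $y\in D$.

**Lemma 3:** Each $P(c)$ has a unique stationary distribution. Moreover, for $k>s$ and probability vectors $\mu,\nu$,

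$$\|(\mu-\nu)P_s\cdots P_{k-1}\|\le\lambda(s,k)\|\mu-\nu\|,\qquad \lambda(s,k):=\exp\Big(-\frac{g^2}{2}\sum_{j=s+1}^{k-1}e^{-H/c_j}\Big).$$

*Proof.* By (F3) and (F2), every entry in column $o$ of $P(c)P(c')$ is at least $g^2e^{-H/c'}$. Lemma 1 with $c'=c$ gives uniqueness.

Now apply Lemma 1 to the consecutive pairs $P_sP_{s+1}$, $P_{s+2}P_{s+3},\dots$. Since $e^{-H/c_j}$ is nonincreasing, the terms with $j=s+1,s+3,\dots$ make up at least half of the sum in $\lambda(s,k)$. ■

**Lemma 4:** The stationary distribution $q=q(c)$ satisfies $q_y\le\theta_o\theta_y/g$ for every $y\in D$, and $q(D)\le\varepsilon^\gamma/g$.

*Proof.* Fix $y\in D$ and let $U=\{z\in D:\varphi(z)\ge\varphi(y)\}$. By (F3), the flow out of $U$ is at least $g\,q(U)$.

If $z\in U$ and $z\preceq x$, then $x\in U$. So (F1) applies to every transition into $U$ from outside, and the flow into $U$ is at most $\theta_o\theta_y$. By (4),

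$$q_y\le q(U)\le\theta_o\theta_y/g.$$

For the second claim, choose $y$ minimizing $\varphi$ on $D$, so that $U=D$, and use (F4). ■

**Proof of Theorem 1.**

**(a)** List the points of $\mathcal P^*$ as $x_1,\dots,x_{N^*}$ in nonincreasing order of $q$. Fix $i<N^*$ and put $\Delta=q_{x_i}-q_{x_{i+1}}$. Of the two sets $\{x_1,\dots,x_i\}$ and $\{x_{i+1},\dots,x_{N^*}\}$, let $B$ be the one that does not contain $o$. Let $b$ maximize $\theta$ on $B$. By (4) and (F2),

$$\sum_{x\in B}\ \sum_{z\in\mathcal P^*\setminus B}P_{xz}(q_x-q_z)=\sum_{x\in B}\sum_{y\in D}q_yP_{yx}-\sum_{x\in B}\sum_{y\in D}q_xP_{xy}. \tag{5}$$

All terms on the left have the same sign. The term with $(x,z)=(b,o)$ shows that the left side has absolute value at least $g\theta_b\theta_o\Delta$.

To bound the right side, take $x\in B$ and $y\in D$. The relation $y\preceq x$ is impossible, so (F1) and (F4) give $P_{xy}\le G_{xy}\theta_b\theta_o\varepsilon^\gamma$. The last double sum in (5) is therefore at most $\theta_b\theta_o\varepsilon^\gamma$.

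For the other double sum there are two cases.

- If $x\prec y$, then $P_{yx}=G_{yx}$, and $q_y\le\theta_o\theta_x\varepsilon^\gamma/g$ by Lemma 4 and (F4).
- Otherwise $P_{yx}\le G_{yx}\theta_x\varepsilon^\gamma$ by (F1) and (F4), and $q_y\le\theta_o/g$ by Lemma 4.

In both cases $q_yP_{yx}\le G_{yx}\theta_b\theta_o\varepsilon^\gamma/g$. As $G$ is symmetric, this double sum is at most $N\theta_b\theta_o\varepsilon^\gamma/g$.

Both double sums are nonnegative, so the right side of (5) has absolute value at most $N\theta_b\theta_o\varepsilon^\gamma/g$. The factor $\theta_b\theta_o$ cancels, and $\Delta\le N\varepsilon^\gamma/g^2$.

Thus the values of $q$ on $\mathcal P^*$ differ by at most $N^2\varepsilon^\gamma/g^2$. Their average is $(1-q(D))/N^*$. By Lemma 4,

$$\|q-\pi^*\|\le N^3\varepsilon^\gamma/g^2+2q(D)\le3N^3g^{-2}\varepsilon^\gamma.$$

**(b)** By (a), Lemma 2 applies with $\pi=\pi^*$. Together with Lemma 3 it gives, for all large $s$ and all $k>s$,

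$$\mathrm{err}_k\le\lambda(s,k)\|\mu_s-q(c_s)\|+\|q(c_s)-\pi^*\|\le\lambda(s,k)\,\mathrm{err}_s+6N^3g^{-2}e^{-\gamma/c_s}. \tag{6}$$

If the series diverges, then $\lambda(s,k)\to0$ as $k\to\infty$. Letting $k\to\infty$ and then $s\to\infty$ proves equidistribution.

Conversely, suppose that the series converges. Since the front has at least two vectors, there is a maximizer $x^*$ of $\varphi$ on $\mathcal P^*$ with $F(x^*)\ne F(o)$. By (F1), the probability of leaving the set $\{x:F(x)=F(x^*)\}$ at step $k$ is at most $e^{-H/c_k}$. Start at $x^*$ at a time $s$ with $\sum_{k\ge s}e^{-H/c_k}<1/(2N)$. Then $\mu_k(o)<1/(2N)$ for all $k\ge s$, whereas $\pi^*(o)\ge1/N$.

**(c)** Put $\alpha=\gamma/L$ and $s=\lfloor k/2\rfloor$. We have $e^{-H/c_j}\ge\kappa/(j+2\kappa)$, so $\lambda(s,k)\le2^{-g^2\kappa/2+o(1)}$. Also $e^{-\gamma/c_s}=O(k^{-\alpha})$. By (6),

$$k^\alpha\mathrm{err}_k\le2^{\alpha-g^2\kappa/2+o(1)}\,s^\alpha\mathrm{err}_s+O(1).$$

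Since $\alpha<g^2\kappa/2$, the coefficient is eventually below a constant smaller than $1$. By induction, $k^\alpha\mathrm{err}_k$ is bounded.

**(d)** Put $\beta=H/L<1$. For $i<j\le n$, Lemma 3 bounds the absolute covariance of the indicators of $\{X_i=x\}$ and $\{X_j=x\}$ by

$$\lambda(i,j)\le\exp\big(-\tfrac12g^2(j-i-1)e^{-H/c_n}\big).$$

So the frequency of $x$ up to time $n$ has variance $O(e^{H/c_n}/n)=O(n^{\beta-1})$. Its mean tends to $\pi^*(x)$ by (c).

Choose an integer $m>1/(1-\beta)$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along $n=i^m$. This extends to all $n$, because $(i+1)^m/i^m\to1$ and visit counts are nondecreasing.

Finally, suppose that the front is a single vector. Then $\mathcal P^*$ is closed, $\pi^*$ is stationary for every $P_k$, and $P_k(x,o)\ge g$ for all $x$. Lemma 1 gives geometric convergence. ■

The rule and the schedule can be fixed without knowing $F$.

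**Corollary 1:** Let $G$ be global.

**(a)** For $V=\mathbb R^d$, take $\psi(u)=\sum_s(\frac12+\frac1\pi\arctan u_s)$ and $c_k=2d/\ln(2+k)$. For every $F$ there is $\alpha>0$ with $\mathrm{err}_k=O(k^{-\alpha})$.

**(b)** For the box (1), take $\psi(u)=\sum_su_s-1$ for $u\neq0$, and $c_k=h/\ln(2+g^2k/2)$. Then $\mathrm{err}_k=O(k^{-1/h})$ for every $F:X\to V$.

*Proof.* We may assume that the front has at least two vectors. In (a) we have $H<2d$, and Theorem 1(c) applies with $\kappa=1$ once $\gamma$ is chosen small enough.

In (b), the zero vector is comparable to every vector. Hence (3) never uses $\psi(0)$, and $0\notin F(X)$ by our assumption on the front. We may therefore work on $V\setminus\{0\}$ with $\gamma=1$. The vector $(M_1,\dots,M_d)$ is not on the front either, so $H\le2(\sum_sM_s-2)=h$. Since $h\ge2$, Theorem 1(c) applies with $L=h$ and $\kappa=2/g^2$. ■

### 5.2 Lower Bounds for Arbitrary Acceptance Rules

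In this subsection $a_k$ is any acceptance rule. No monotonicity in $k$, reversibility or exponential form is assumed.

**Theorem 2:** Let $V$ be the box (1).

**(a)** If $G_{xy}=0$ for some $x\ne y$, then no acceptance rule covers $\mathcal P^*$ for every $F:X\to V$.

**(b)** Let $G$ be global and $\alpha>1/h$. No acceptance rule has $\mathrm{err}_k=O(k^{-\alpha})$ for every $F:X\to V$.

**(c)** Let $G$ be uniform mutation on $\{0,1\}^l$, $l\ge2$. No acceptance rule has $\mathrm{err}_k=o(k^{-1/h})$ for every $F:X\to V$.

**(d)** Let $G$ be global. No rule that depends on $(u,v)$ only through their order relation ($u\prec v$, $v\prec u$, equal or incomparable) equidistributes for every $F:X\to V$.

Thus the exponent in Corollary 1(b) is optimal, and for uniform mutation so is the exact order $k^{-1/h}$. Since $\mathbb R^d$ contains boxes with arbitrarily large $h$, the exponent in Corollary 1(a) cannot be made independent of $F$.

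If $G$ is positive off the diagonal, then $(I+G)/2$ is global, and using it amounts to halving the acceptance probabilities. So Corollary 1 and part (a) give the following characterization.

**Corollary 2:** Let $V$ be the box (1) or $\mathbb R^d$. A rule that covers $\mathcal P^*$ for every $F$ exists if and only if $G_{xy}>0$ for all $x\ne y$. In that case there is also one that equidistributes for every $F$.

The proof of Theorem 2 needs two lemmas.

**Lemma 5:** There are pairs $Q_0,\dots,Q_h$ of incomparable vectors of $V$ such that, for each $j\geq1$, we can write $Q_{j-1}=\{u,v\}$ and $Q_j=\{u,w\}$ with $v\prec w$.

*Proof.* Start with $(1,0,0,\dots,0)$ and $(0,1,0,\dots,0)$, and raise one coordinate of one vector by $1$ at each step. Begin by raising the first coordinate of the first vector to $M_1$, and the second coordinate of the second vector to $M_2$. Then continue until the vectors are $(M_1,M_2-1,M_3,\dots,M_d)$ and $(M_1-1,M_2,M_3,\dots,M_d)$.

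Throughout, the first vector is larger in coordinate 1 and smaller in coordinate 2. The number of steps is $2(\sum_sM_s-2)=h$. ■

For integers $K<K'$, put

$$S(u,v)=\sum_{k=K}^{K'-1}a_k(u,v),\qquad W(u,v)=S(u,v)+S(v,u).$$

Fix $x_0\in X$ and start the chain there at time $0$. Let $\eta_K$ be the supremum of $\mathrm{err}_k$ over $k\ge K$ and over the finitely many $F:X\to V$. Below, $C$ denotes constants depending only on $G$ and $h$.

**Lemma 6:** Let $G$ be global and suppose that $\eta_K\to0$. Let $v\prec w$, and let $u$ be incomparable to both. Then for all large $K$ and all $K'>K$,

$$W(u,w)\le C\eta_K\big(1+W(u,v)\big).$$

*Proof.* Let $F$ be such that $F(x_0)=u$ and $x_0\in\mathcal P^*$. By the symmetry of $G$,

$$\mu_{k+1}(x_0)-\mu_k(x_0)=\sum_{z\ne x_0}G_{x_0z}\big[\mu_k(z)a_k(F(z),u)-\mu_k(x_0)a_k(u,F(z))\big].$$

Sum over $K\le k<K'$. Replace each probability by its value under $\pi^*$, with error at most $\eta_K$, and multiply by $N^*$. This gives

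$$\Big|\sum_{z\ne x_0}G_{x_0z}\big[\mathbf 1_{\mathcal P^*}(z)S(F(z),u)-S(u,F(z))\big]\Big|\le N\eta_K\Big(2+\sum_{z\ne x_0}G_{x_0z}W(u,F(z))\Big). \tag{7}$$

First take $F=v$ everywhere except at $x_0$. Then $\mathcal P^*=X$, and (7) yields

$$|S(u,v)-S(v,u)|\le C\eta_K\big(1+W(u,v)\big). \tag{8}$$

The same holds with $w$ in place of $v$.

Next change the value at one point $x_1\ne x_0$ from $v$ to $w$. As $N\ge3$, the value $v$ still occurs, so $\mathcal P^*=X\setminus\{x_1\}$. In (7), the point $x_1$ contributes $-G_{x_0x_1}S(u,w)$, and the other terms on the left are controlled by (8). Hence

$$S(u,w)\le C\eta_K\big(1+W(u,v)+W(u,w)\big).$$

By (8) for $w$, we have $W(u,w)\le2S(u,w)+C\eta_K(1+W(u,w))$. Combine the last two inequalities. For large $K$, the multiple of $W(u,w)$ on the right can be absorbed on the left. ■

**Proof of Theorem 2.**

**(a)** By Lemma 5 there are $v\prec w$ and $u$ incomparable to both. Let $F$ equal $w$ at $y$ and $u$ elsewhere. Let $F'$ agree with $F$, except that $F'(x)=v$. Then $y$ is Pareto optimal for $F$ but not for $F'$. Every neighbor of $y$, that is, every $z\ne y$ with $G_{zy}>0$, has value $u$ and is Pareto optimal in both problems.

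Suppose that a rule covers $\mathcal P^*$ in both problems, and let $\mu_k,\mu'_k$ be the corresponding laws. There is $\delta>0$ such that $\mu'_k(z)\ge\delta$ for all neighbors $z$ of $y$ and all large $k$. Put $g_y=1-G_{yy}$ and $b_k=g_ya_k(w,u)$. For large $k$,

$$\mu_{k+1}(y)\le(1-b_k)\mu_k(y)+g_ya_k(u,w),$$
$$\mu'_{k+1}(y)\ge(1-b_k)\mu'_k(y)+\delta g_ya_k(u,w).$$

So $Z_k=\delta\mu_k(y)-\mu'_k(y)$ satisfies $Z_{k+1}\le(1-b_k)Z_k$.

We must have $\sum_kb_k=\infty$. Otherwise the chain for $F'$, started at $y$ late enough, would stay there forever with positive probability. It follows that $\limsup Z_k\le0$. Since $\mu'_k(y)\to0$, we get $\mu_k(y)\to0$, contrary to covering for $F$.

**(b)** We begin with an observation. If $G$ is global and a rule equidistributes for every $F$, then

$$\sum_ka_k(u,v)=\infty\quad\text{for all incomparable }u,v. \tag{9}$$

To see this, let $F$ equal $u$ at $x_0$ and $v$ elsewhere. If the sum were finite, a chain started at $x_0$ late enough would stay there forever with probability at least $1/2$. But $\pi^*(x_0)=1/N\le1/3$.

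Now suppose that $\eta_K\to0$. Take $K'=2K$ and apply Lemma 6 along the pairs of Lemma 5. Since $W(Q_0)\le2K$, we obtain

$$W(Q_h)\le C\big(\eta_K+K\eta_K^h\big) \tag{10}$$

for all large $K$. If $\eta_K=O(K^{-\alpha})$ with $\alpha>1/h$, the right side is summable over $K=1,2,4,\dots$. This contradicts (9) for the pair $Q_h$.

**(c)** Write $Q_h=\{u,v\}$ and $b_k=a_k(u,v)+a_k(v,u)$. If $\eta_K=o(K^{-1/h})$, then (10) gives $\sum_{k=K}^{2K-1}b_k\to0$. Hence $\sum_{k<n}b_k=o(\ln n)$.

Let $F(x)=u$ if the first bit of $x$ is $0$, and $F(x)=v$ otherwise. The first bit of $X_k$ is then a two-state Markov chain with flip probabilities $p_ma_k(u,v)$ and $p_ma_k(v,u)$.

Start two chains at time $0$ with different first bits. Their probabilities of having first bit $0$ at time $n$ differ by

$$\prod_{k<n}(1-p_mb_k)\ge\exp\Big(-\frac{p_m}{1-2p_m}\sum_{k<n}b_k\Big)=n^{-o(1)},$$

where we used $p_mb_k\le2p_m<1$. This difference is at most the sum of the two errors, which is $o(n^{-1/h})$. That is a contradiction.

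**(d)** For such a rule, $W(u,w)=W(u,v)$ in Lemma 6. If the rule equidistributes for every $F$, we can fix a large $K$ with $C\eta_K\le1/2$. Then $W(u,v)\le1$ for all $K'>K$, contrary to (9). ■

### 5.3 Convergence of Elitist Algorithms

We replace uniform mutation by the following recurrence condition.

**(R)** There are $m\ge1$ and $\delta\in(0,1)$ such that, for all $k\geq0$ and $x\in\mathcal P^*$,
$$\mathbb P\big(x\in\{Y_{k+1},\dots,Y_{k+m}\}\mid Y_1,\dots,Y_k\big)\ge\delta\quad\text{almost surely}.$$

The offers need not be Markovian or stationary, and their frequencies may be biased in an unknown way.

Suppose that the algorithm is a finite homogeneous Markov chain whose state lists the points evaluated in the current generation, as for the EA and the immune system in [17]. Then (R) holds whenever each Pareto optimal point is accessible from every state, and uniform mutation ensures this. Accessibility is also necessary for the conclusion below to hold from every initial state, since a point that is never offered cannot enter an initially empty elite set.

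**Theorem 3:** Assume (R), and maintain the elite set as in Section 3.2, starting from any set of at most $r$ points. Let $\nu^*$ be the uniform distribution on the subsets of $\mathcal P^*$ of size $\min(r,N^*)$. There are $C<\infty$ and $\rho<1$ such that

$$\|\mathrm{Law}(E_k)-\nu^*\|\le C\rho^k\quad\text{for all }k.$$

In particular, almost surely $E_k\subset\mathcal P^*$ for all large $k$.

*Proof.* The cursor increases strictly, so a scan uses at most $2N+1$ blocks. A round has at most $N+1$ passes, and hence at most $B=(N+1)(2N+1)$ blocks. The block boundaries are stopping times of the offers. They do not depend on $E$ or on the draws $j$.

Call a block *complete* if it contains every point of $\mathcal P^*$. If all blocks of a scan are complete, the cursor skips no Pareto optimal point and no dominated point is reported. So the scan reports the points $z_1<\dots<z_{N^*}$ of $\mathcal P^*$ in order.

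By (R), applied from the start of the block, a block of round $t$ is incomplete with probability at most $N(1-\delta)^{\lfloor2^t/m\rfloor}$.

Given a large $k$, let $t$ be the largest integer with $B2^{t+2}\le k$. Rounds $t$ and $t+1$ are finished by time $k$, and $2^t>k/(8B)$. Let $\Gamma$ be the event that all blocks from round $t$ onward are complete. Then

$$\mathbb P(\Gamma^c)\le\sum_{t'\ge t}BN(1-\delta)^{\lfloor2^{t'}/m\rfloor}\le C'\rho^k$$

for some $C'<\infty$ and $\rho<1$.

Condition on the entire sequence of offers, and assume that it lies in $\Gamma$. The first block of round $t$ deletes every dominated member of $E$. Afterwards only Pareto optimal points enter, and $|E|$ never decreases. If $|E|<r$ at the end of round $t$, then that round added every $z_i$. So $E$ is now a subset of $\mathcal P^*$ of size $\min(r,N^*)$.

If $N^*\le r$, then $E=\mathcal P^*$ from now on. Otherwise round $t+1$ applies to $E$ the transpositions $(z_i\ z_{j_i})$, $i=1,\dots,N^*$, with independent $j_i$ uniform on $\{1,\dots,i\}$. Their product is a uniformly random permutation of $\mathcal P^*$ (the Fisher–Yates shuffle [8]). So $E$ has law $\nu^*$ at the end of that round.

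All further changes up to time $k$ are permutations of $\mathcal P^*$ that are, given the offers, independent of this set. They preserve $\nu^*$. Hence $\|\mathrm{Law}(E_k)-\nu^*\|\le2\,\mathbb P(\Gamma^c)$. The last assertion follows from the Borel–Cantelli lemma. ■

No elitism operation converges faster than geometrically in general. If each offer is produced by uniform mutation and $D\neq\emptyset$, then with probability at least $p_m^{lk}$ none of the first $k$ offers is Pareto optimal.

## 6 Conclusions and Future Work

With a symmetric positive generation matrix, simulated annealing on a finite space can converge to the uniform distribution on the whole Pareto optimal set without an archive. The rule (3) does so under an exact cooling condition, and it attains the optimal worst-case exponent for integer objectives in a box. The neighborhood structures of [17] are covered after the replacement (2), and Theorem 2(a) shows that some such replacement is needed when they are not complete. For elitist algorithms, three additional stored points and counters give a uniform limit at a geometric rate under (R).

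The rates are asymptotic in $k$. Their constants depend on $N$ and on $g$ or $\delta$, so they do not give polynomial running times on bit strings. The limits are uniform over solutions, which does not imply even spacing in the objective space. It remains open to find the best exponent for rules that may also inspect the two points themselves, and to obtain a uniform limit when the elite set takes part in the search.
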